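# LIMITS OF FINITE TERMINATION FOR THE FUSED LASSO WITH NON-CONVEX PENALTIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As long as the fused lasso keeps its TV term, it can be solved exactly in finitely many steps, even with a log penalty on the amplitudes. Bayram, Chen and Selesnick remarked that iteration becomes necessary once the differences are also penalized non-convexly. We determine when this is true. We consider folded concave penalties with semialgebraic derivatives, under a bound on the weights which, for the standard penalties, is the usual convexity condition. Algorithms may use arithmetic, comparisons, elementary functions and roots of polynomials of bounded degree. We show that such an algorithm exists for all signal lengths if and only if the difference term is a multiple of TV or both penalties are piecewise quadratic. In every other case the degree must grow exponentially with the length. When the only penalty is the log penalty on the differences, an estimate with $k\ge3$ jumps can be computed with degree $2^k$, and any algorithm of lower degree fails on almost every observation that leads to such an estimate.

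***Index Terms***— Fused lasso, non-convex penalty, total variation denoising, finite termination, Galois group.

## 1. INTRODUCTION

Let $y\in\mathbb R^N$ be a noisy observation of a sparse, piecewise constant signal, and consider the estimate

$$\hat x(y)=\operatorname*{argmin}_x\ \frac12\|y-x\|_2^2+\lambda_1\sum_{i=1}^{N-1}\psi\big((Dx)_i\big)+\lambda_2\sum_{i=1}^N\phi(x_i),\tag{1}$$

where $(Dx)_i=x_i-x_{i+1}$. For $\psi=\phi=|\cdot|$ this is the fused lasso [16], which Friedman et al. [7] solve as follows.

(i) Apply total variation (TV) denoising to $y$.

(ii) Pass each sample of the result through a threshold function.

Step (i) takes finitely many arithmetic operations and comparisons (see e.g. [4]). Bayram, Chen and Selesnick [3] show that the procedure remains valid for a weakly convex $\phi$, such as the log penalty.

The TV term also biases the estimate, so one would like $\psi$ to be non-convex as well. In [3] it is stated, without proof, that this requires an iterative algorithm. Convexity conditions and iterative algorithms for this case were later given in [13, 11]. However, the failure of (i)–(ii) does not exclude other direct methods. Indeed, exact dynamic programming methods exist for related problems with non-convex piecewise linear or piecewise quadratic difference penalties [10, 15].

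This raises the question of which pairs $(\psi,\phi)$ allow a finite-terminating algorithm. We answer it for a class that contains the log, arctangent, rational, minimax-concave (MCP) and SCAD penalties, with weights that keep (1) convex. The algorithms may use elementary functions and roots of polynomials of bounded degree. There turn out to be just two tractable families: that of [3], and the piecewise quadratic one.

Galois theory has been used to rule out exact algorithms by Bajaj [1], among others. Measuring an algorithm by the degree of the polynomials it solves follows Bannister et al. [2], who prove bounds of order $n^{0.677}$ for graph drawing, and Duff [5]. That exponentials and logarithms do not help with algebraic equations is classical [9]. The new ingredient here is the Galois group of a tridiagonal system on a product of plane curves. Results for systems with generic coefficients [6] do not give it, because in (1) the penalties and weights are fixed and only $y$ varies. We are not aware of an earlier lower bound of this kind for (1).

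### Outline

Section 2 states and proves the classification. Section 3 works out what it says for common penalties, and Section 4 concludes.

## 2. PENALTIES THAT ALLOW FINITE TERMINATION

We first specify the penalties. Suppose $f$ is even and $f'$ is semialgebraic on $(0,\infty)$. After removing finitely many points, including $0$, the real line splits into open intervals on each of which $f'$ is analytic and its graph $\{(t,f'(t))\}$ lies on an irreducible algebraic curve in $\mathbb C^2$. We call these intervals *pieces*. A piece is *curved* if its curve has degree at least 2. Thus $f$ is piecewise quadratic exactly when it has no curved piece. The *asymptotic directions* of a curve are the zeros of the highest-degree part of its equation.

**Definition 1.** An even function $f$ with $f(0)=0$ is *admissible with parameter* $a\ge0$ if

- (A1) $f$ is non-decreasing and concave on $[0,\infty)$, and $f(t)+at^2/2$ is convex on $\mathbb R$;
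- (A2) $f'$, which by (A1) exists and is continuous on $(0,\infty)$, is semialgebraic there;
- (A3) every asymptotic direction $(t,v)$ of the curve of a curved piece satisfies $t=0$ or $|v|\le a|t|$.

The log, arctangent and rational penalties [12, 11] have, for $t>0$ and $a>0$,

$$f'(t)=\frac1{1+at},\qquad f'(t)=\frac1{1+at+a^2t^2},\qquad f'(t)=\frac1{(1+at/2)^2}.\tag{2}$$

They are admissible with parameter $a$, and their curves have degree $m=2,3,3$ respectively.

Throughout, $\psi$ and $\phi$ are admissible with parameters $a_1$ and $a_2$ (we allow $\phi=0$), and $\lambda_1,\lambda_2>0$ are fixed with

$$4\lambda_1a_1+\lambda_2a_2\le1,\qquad\lambda_2a_2<1.\tag{3}$$

The first inequality is the convexity condition of [11]. Since $\|D^TD\|<4$, we have

$$H=(1-\lambda_2a_2)I-\lambda_1a_1D^TD\succ0.\tag{4}$$

The cost in (1) is $\frac12x^THx$ plus a convex function, so $\hat x(y)$ exists and is unique.

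**Definition 2.** A *program of degree $r$* is a finite list of instructions. Each computes a complex number from the inputs, fixed complex constants and earlier results, as one of the following:

- a sum, difference, product or quotient;
- an exponential, or a value of the logarithm;
- a root of a monic polynomial of degree at most $r$.

An *algorithm of degree $r$* consists, for each $N$, of countably many such programs and an arbitrary rule. Given $y$, the rule either selects a program and the values of its logarithms and roots, or gives no output.

A machine with comparisons and loops has countably many finite runs, so it is covered, with no bound on its running time. Radicals of every order, trigonometric functions and their inverses are available already in degree 1, as are TV denoising and linear solvers. Complex conjugates are obtained by repeating a computation with conjugate constants. In our upper bounds, the rule uses only arithmetic and comparisons.

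The main result is the following.

**Proposition 1.**

(a) If $\psi$ is a multiple of $|\cdot|$, or if $\psi$ and $\phi$ are both piecewise quadratic, then an algorithm whose degree does not depend on $N$ computes $\hat x(y)$ for all $y$.

(b) Otherwise, for each $N\ge5$ there is a non-empty open set $U\subset\mathbb R^N$ such that every algorithm of degree $r<2^{\lceil N/2\rceil}$ fails to output $\hat x(y)$ for almost every $y\in U$. If $\psi$ is not piecewise quadratic, this holds for $N\ge4$ and $r<2^{N-1}$. □

Part (a) is essentially known, and the content is in (b). For the penalties in (2), the obstruction can be read off from the estimate. Call a maximal run of equal samples a *segment*, and a non-zero difference a *jump*.

**Proposition 2.** Let $\psi$ be one of the penalties in (2), with curve of degree $m$, and let $\phi'$ be a rational function on $(0,\infty)$.

(a) Let $k\ge3$. Every algorithm of degree $r<m^k$ fails for almost every $y$ such that $\hat x(y)$ has $k+1$ consecutive non-zero segments.

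(b) Let $\phi=0$. Then (a) holds without the word "non-zero". Conversely, for every $k$, an algorithm of degree $m^k$ computes $\hat x(y)$ whenever it has at most $k$ jumps. □

The remainder of this section contains the proofs.

### 2.1. Preliminaries

We write $\operatorname{Gal}(\zeta/K)$ for the Galois group of the minimal polynomial of $\zeta$ over $K$. A finite group $G$ *involves* another group if the latter is a quotient of a subgroup of $G$. If $G$ involves a simple group and $G'$ is normal in $G$, then $G'$ or $G/G'$ involves it.

We use three standard facts. In the first two, $\pi:X\to\mathbb C^n$ is a finite surjective morphism from an irreducible variety.

- (F1) The Galois group of the normal closure of $\mathbb C(X)$ over $\mathbb C(\pi)$ is the monodromy group of $\pi$. Its orbits on ordered pairs correspond to the $n$-dimensional components of $\{(p,p'):\pi(p)=\pi(p')\}$ [8].
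- (F2) Let $X$ be smooth and let $b$ be a general point of an irreducible hypersurface $\Delta\subset\mathbb C^n$. At each point over $b$ there are local coordinates in which $\pi=(\xi_1^e,\xi_2,\dots,\xi_n)$ and $\Delta$ is the first coordinate hyperplane. A small loop around $\Delta$ acts with one $e$-cycle for each such point.
- (F3) Finite extensions of the function field of $\mathbb C^n$ that ramify along no hypersurface outside a given finite list correspond to connected finite covering spaces of the complement of those hypersurfaces. This is purity of the branch locus together with the Riemann existence theorem.

The next lemma adapts the classical solvability argument (cf. [9, 5]) to Definition 2.

**Lemma 1.** Let $y_1,\dots,y_N,\zeta$ be real analytic algebraic functions on a connected open set $\Omega\subset\mathbb R^N$, with the $y_i$ algebraically independent. Suppose $\operatorname{Gal}(\zeta/\mathbb C(y))$ involves $S_M$, where $M\ge5$. Then, for any algorithm of degree $r<M$, the set $S$ of $z\in\Omega$ for which the algorithm computes $\zeta(z)$ from the input $y(z)$ is null. Hence $y(S)$ is null too.

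*Proof.* Suppose $S$ is not null. By countability, we may shrink $S$, keeping it non-null, so that a single program is used on it. The Jacobian determinant of $y$ does not vanish identically, so we may also assume that $S$ lies in a ball $B$ on which $y$ is a coordinate system.

We go through the instructions, shrinking $B$ and $S$ so that each result agrees on $S$ with an analytic function on $B$. This is possible because, off the zero set of a non-zero analytic function, the possible results of an instruction are locally given by countably many analytic branches. (For a root, first pass to the square-free part of the polynomial.) One branch, on one of countably many balls, is then selected on a non-null set. The final result agrees with $\zeta$ on a non-null set, hence on all of $B$.

We obtain fields $\mathbb C(y)=K_0\subset\dots\subset K_s$ of meromorphic functions on $B$, with $K_{j+1}=K_j(\theta)$ and $\zeta\in K_s$. All are closed under each $\partial=\partial/\partial y_i$. Suppose a logarithm or exponential $\theta$ is algebraic over $K_j$, of degree $q$.

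- For a logarithm, $\partial\theta\in K_j$. So $q\theta-\operatorname{Tr}\theta$ is constant, and $\theta\in K_j$.
- For an exponential, $\partial\theta/\theta\in K_j$. So $\theta^q/\operatorname{Norm}\theta$ is constant, and $K_{j+1}/K_j$ is cyclic.

Every step is therefore purely transcendental, cyclic, or of degree at most $r$.

Let $E$ be the splitting field of the minimal polynomial of $\zeta$ over $K_0$, and regard $G_j=\operatorname{Gal}(EK_j/K_j)$ as a subgroup of $G_0$. Then $G_j$ acts on the cosets of $G_{j+1}$ through a group that is cyclic or contained in $S_r$. Let $G_j^*$ be the intersection of the $G_0$-conjugates of $G_j$. The quotient $G_j^*/G_{j+1}^*$ embeds in a product of copies of that group, so it does not involve the simple group $A_M$. Also $G_s^*=1$, because it fixes every conjugate of $\zeta$. Thus $G_0$ does not involve $A_M$, a contradiction. □

### 2.2. Tridiagonal Systems on Plane Curves

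**Proposition 3.** Let $n\ge3$, and let $C_1,\dots,C_n\subset\mathbb C^2$ be irreducible curves of degrees $m_i\ge2$, with points $p_i=(d_i,u_i)$. Let $J$ be a symmetric tridiagonal matrix with all $J_{i,i+1}\ne0$. On $X=C_1\times\dots\times C_n$, define

$$b=\pi(p)=d+Ju.\tag{5}$$

Assume that

$(*)$ if $d+Ju=0$ and each $(d_i,u_i)$ is an asymptotic direction of $C_i$, then $u=0$.

Then $u_1$ has degree $M=m_1\cdots m_n$ over $\mathbb C(b)$, and $\operatorname{Gal}(u_1/\mathbb C(b))=S_M$.

*Proof.* Following the strategy of Harris [8], we show that the monodromy group is doubly transitive and contains a transposition. We repeatedly use that $C_i$, not being a line, meets each of its non-zero translates in a finite set.

**Step 1: the degree.** By $(*)$, the projective closure of the irreducible variety $X$ misses the centre of the linear projection $\pi$. So $\pi$ is finite. Substituting $d=b-Ju$ in the equations of the curves gives $n$ equations in $u$, of degrees $m_i$, with no solution at infinity. By Bézout's theorem, $\pi$ has degree $M$. This step is valid for every $n\ge1$.

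**Step 2: double transitivity.** Let $Y=\{(p,p'):\pi(p)=\pi(p')\}$ and $\delta=u-u'$. The equations of $Y$ are

$$p_i-p_i'=\ell_i(\delta):=\big(-(J\delta)_i,\ \delta_i\big),\qquad i=1,\dots,n.\tag{6}$$

Let $Y_0$ be an $n$-dimensional component other than the diagonal. Let $\Gamma$ be the set of indices $i$ with $p_i=p_i'$ on $Y_0$; it is a proper subset of $\{1,\dots,n\}$. At a general point of $Y_0$, the vector $\delta$ determines $(p_i,p_i')$ up to finitely many choices for each $i\notin\Gamma$.

Suppose $\Gamma\neq\emptyset$. Then $\delta$ satisfies $|\Gamma|+1$ independent linear equations: $\delta_i=0$ for $i\in\Gamma$, and $(J\delta)_i=0$ for some $i\in\Gamma$ with a neighbour outside $\Gamma$. This gives $\dim Y_0\le(n-|\Gamma|-1)+|\Gamma|<n$, which is false. So $\Gamma=\emptyset$, and $\delta:Y_0\to\mathbb C^n$ is dominant.

We now show that only one component of $Y$ dominates the $\delta$-space. Each $\ell_i$ is surjective, so the $i$th equation of (6) alone defines a variety isomorphic to $C_i\times C_i\times\mathbb C^{n-2}$. Its function field $F_i$ is a finite extension of $F=\mathbb C(\delta)$, and we must show that $F_1\otimes_F\dots\otimes_FF_n$ is a field. Fix $j\geq2$, and let $E$ be the Galois closure of $F_1\cdots F_{j-1}$ over $F$. By induction it suffices to show that $L=F_j\cap E$ equals $F$, since $F_j$ and $E$ are then linearly disjoint.

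A hypersurface that ramifies in $F_i$ is the preimage of a plane curve under $\ell_i$. So a hypersurface that ramifies in $L$ is invariant under translation by $\ker\ell_j$, and also by $\ker\ell_i$ for some $i<j$. Its equation is then a polynomial in the linear forms belonging to $\Lambda_i\cap\Lambda_j$, where $\Lambda_i=\operatorname{span}\{\delta_i,(J\delta)_i\}$. We have

$$\Lambda_i\cap\Lambda_j\subset\mathbb C\,\delta_q\quad\text{for all }i<j,\qquad q=\min(j,n-1).\tag{7}$$

For $j<n$, this holds because $(J\delta)_j$ contains $\delta_{j+1}$ and no form in $\Lambda_i$ does. For $j=n$, we have $\Lambda_n=\operatorname{span}\{\delta_{n-1},\delta_n\}$, while a form in $\Lambda_i$ that contains $\delta_n$ also contains $\delta_{n-2}$. Here $n\ge3$ is used.

Thus $L$ ramifies only along finitely many hyperplanes $\delta_q=\text{const}$. Their complement is a punctured line times $\mathbb C^{n-1}$. By (F3), $L=F\cdot L_0$ for a finite extension $L_0$ of $\mathbb C(\delta_q)$. Since $\delta_q\in\Lambda_j$, we can write $\delta_q=g(p_j)-g(p_j')$ with $g$ a non-zero linear form, and $g$ is non-constant on $C_j$. As $F_j$ is purely transcendental over $\mathbb C(C_j\times C_j)$, we have $L_0\subset\mathbb C(C_j\times C_j)$.

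Suppose $L_0\neq\mathbb C(\delta_q)$. Then $g(p_j)-g(p_j')$ factors through a branched cover of $\mathbb P^1$ of degree greater than one. This cover has a finite branch point $c$, because $\mathbb C$ is simply connected. Fixing a general $p_j'$, we find that $c+g(p_j')$ is a branch point of $g$ on the smooth projective model of $C_j$. This gives $g$ infinitely many branch points, which is impossible. Hence $L=F$.

By (F1), the monodromy group is doubly transitive. Also $\delta_1\not\equiv0$ on $Y_0$, so $u_1$ takes $M$ distinct values on a general fibre. It therefore generates $\mathbb C(X)$ over $\mathbb C(b)$.

**Step 3: a transposition.** Replace each $C_i$ by its normalization, so that $X$ is smooth. Outside finitely many points, the original curve is smooth, and both $u_i$ and the slope $s_i=\partial d_i/\partial u_i$ are local coordinates on it. At such points the Jacobian matrix of $\pi$ with respect to $u$ is

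$$A(s)=\operatorname{diag}(s)+J.$$

Each $-(Jv)_i/v_i$ is a non-constant function of $v\in\mathbb C^n$. For general $v$, we can therefore choose such a point $p$ with

$$s_i=-(Jv)_i/v_i,\qquad i=1,\dots,n.\tag{8}$$

Then $A(s)v=0$. A tridiagonal matrix with non-zero off-diagonal entries has rank at least $n-1$, so the adjugate of $A(s)$ is a non-zero multiple of $vv^T$. The gradient of $\det A(s)$ with respect to $s$ is thus a non-zero multiple of $(v_1^2,\dots,v_n^2)$. Consequently the Jacobian determinant vanishes to first order along an irreducible hypersurface $R$ through $p$, and no $s_i$ is constant on $R$.

Let $\Delta=\pi(R)$, and move $p$ slightly in $R$ so that (F2) applies at $\pi(p)$. The Jacobian determinant vanishes to order $e-1$, so $e=2$ at $p$. We claim that $e=1$ at every other point $p'$ of the fibre.

Suppose instead that $e\ge2$ at $p'$. Regard $p$, $p'$, the slopes $s$ at $p$, and the kernel vector $v$ (scaled so that $v_1=1$) as analytic functions of $b\in\Delta$. At both $p$ and $p'$, the image of the differential of $\pi$ is the tangent space of $\Delta$. Since $A(s)$ is symmetric, $v^T$ annihilates this space. Applying $v^T$ to the $i$th column of the differential at $p'$ gives

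$$0=v_i\dot d_i'+(Jv)_i\dot u_i'=v_i(\dot d_i'-s_i\dot u_i'),$$

where dots denote derivatives in a local parameter of the $i$th curve. So for every derivative $\partial$ along $\Delta$ we have $\partial d_i'=s_i\,\partial u_i'$, as well as $\partial d_i=s_i\,\partial u_i$. Differentiating $d-d'+J\delta=0$ yields $A(s)\,\partial\delta=0$, that is,

$$\partial\delta=(\partial\delta_1)\,v.\tag{9}$$

If $\delta_1$ is constant, then so is each vector $p_i-p_i'$. Since $p_i$ is not constant, these vectors vanish, and $p=p'$, a contradiction.

Otherwise, near a point where $\delta_1$ has non-zero differential, (9) shows that each $\delta_i$ is a function of $\delta_1$ alone, with derivative $v_i$. By (8), $s$ is then a function of $\delta_1$ alone. But $b\mapsto s$ is an immersion of $\Delta$, which has dimension $n-1\ge2$. This proves the claim.

A small loop around $\Delta$ therefore acts as a transposition. A doubly transitive group that contains one transposition contains all of them, so the group is $S_M$. □

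### 2.3. Proof of Proposition 1

With an amplitude penalty present, the optimality equations are not directly of the form (5). We remove that penalty by shifting the signal towards infinity. Below, $D$ is the difference matrix of the appropriate size, $\mathbf 1$ is the all-ones vector, and scalar functions act componentwise.

**Lemma 2.** Let $k\ge3$. Let $V_1,\dots,V_k$ be curved pieces of $\psi$, and let $M$ be the product of the degrees of their curves. Let $W=\operatorname{diag}(n_1,\dots,n_{k+1})$ with all $n_j\ge1$. Let $h_1,\dots,h_{k+1}$ be analytic algebraic functions on $(\tau,\infty)$ with finite limits $c_j$ at $\infty$. On

$$\Omega=\{z\in(\tau,\infty)^{k+1}:(Dz)_i\in V_i\text{ for all }i\},$$

define

$$w(z)=z+\lambda_1W^{-1}D^T\psi'(Dz)+\big(h_j(z_j)\big)_j.\tag{10}$$

Then the $w_j$ are algebraically independent, and $\operatorname{Gal}(z_1/\mathbb C(w))$ involves $S_M$.

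*Proof.* Let $w^\infty$ be the map (10) with each $h_j$ replaced by $c_j$. Put $d=Dz$ and $u=\psi'(d)$. Then

$$b:=D(w^\infty-c)=d+Ju,\qquad J=\lambda_1DW^{-1}D^T.$$

The matrix $J$ is tridiagonal with non-zero off-diagonal entries, and $0\prec J\prec4\lambda_1I$. By (3), $J^{-1}\succ a_1I$. For complex $d,u$ as in $(*)$, condition (A3) gives

$$d^*J^{-1}d=-d^*u\le a_1\|d\|_2^2.$$

Hence $d=0$ and $u=0$, so Prop. 3 applies.

Now $w_1^\infty=z_1+\lambda_1u_1/n_1+c_1$ is transcendental over $\mathbb C(d,u)$, and $\mathbb C(w^\infty)=\mathbb C(b,w_1^\infty)$. It follows that the $w_j^\infty$ are algebraically independent and that

$$\operatorname{Gal}(z_1/\mathbb C(w^\infty))=S_M.\tag{11}$$

Let $P(\omega,\zeta)\neq0$ be a polynomial with $P(w(z),z_1)=0$ on $\Omega$. Expand

$$Q(\omega,t,\zeta):=P(\omega+t\mathbf 1,\zeta+t)=t^\nu Q_0(\omega,\zeta)+\text{lower powers of }t,$$

with $Q_0\ne0$. For $z\in\Omega$ and $t>0$ we have $z+t\mathbf 1\in\Omega$, so $Q(w(z+t\mathbf 1)-t\mathbf 1,t,z_1)=0$. The first argument tends to $w^\infty(z)$ as $t\to\infty$. Dividing by $t^\nu$ and taking the limit gives

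$$Q_0(w^\infty(z),z_1)=0.\tag{12}$$

If $P$ did not depend on $\zeta$, then (12) would be a relation among the $w_j^\infty$. So the $w_j$ are algebraically independent, and $z_1$ is algebraic over $\mathbb C(w)$.

Take $P$ to be its minimal polynomial, with denominators cleared. The Galois group $G$ of $Q$ over $\mathbb C(\omega,t)$ is isomorphic to that of $P$ over $\mathbb C(\omega)$. Extend the valuation at $t=\infty$ to the splitting field of $Q$. By Gauss's lemma, the reduction $Q_0$ of $t^{-\nu}Q$ splits over the residue field. That field is Galois over $\mathbb C(\omega)$, and its group is a quotient of the decomposition subgroup of $G$ [14, Ch. I, §7]. By (11) and (12), $Q_0$ has a factor with group $S_M$. So $G$ involves $S_M$. □

We can now prove (b). On a connected open set $\Omega$ where every $x_i$ lies in a piece of $\phi$ and every $(Dx)_i$ in a piece of $\psi$, put

$$y(x)=x+\lambda_1D^T\psi'(Dx)+\lambda_2\phi'(x).\tag{13}$$

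By convexity, $\hat x(y(x))=x$. The Jacobian matrix of (13) is at least $H\succ0$, so $U=y(\Omega)$ is open. By Lemma 1, it suffices to choose $\Omega$ so that $\operatorname{Gal}(x_1/\mathbb C(y))$ involves a large enough symmetric group.

*Case 1: $\psi$ has a curved piece.* Apply Lemma 2 with $k=N-1$, $W=I$, all $V_i$ equal to this piece, and $h_j=\lambda_2\phi'$ on the last piece $(\tau,\infty)$ of $\phi$. The limits exist by (A1), and $M\ge2^{N-1}$.

*Case 2: $\psi$ is piecewise quadratic but not a multiple of $|\cdot|$, and $\phi$ has a curved piece.* Since $\psi'$ is continuous and non-constant on $(0,\infty)$, there is a piece $V$ with $\psi''=-\kappa$ on $\pm V$, where $0<\kappa\le a_1$. Choose $\alpha$ in a curved piece of $\phi$, and $\beta$ in some piece of $\phi$, with $\alpha-\beta\in V$. On a small ball $\Omega$ around $(\alpha,\beta,\alpha,\beta,\dots)$, equation (13) reads

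$$y=Ax+\lambda_2\phi'(x)+\text{const},\qquad A=I-\lambda_1\kappa D^TD.\tag{14}$$

By (4), $A\succ\lambda_2a_2I$.

If the piece of $\beta$ is curved, then (14) has the form (5), with $n=N$, $u=x$, $d=\phi'(x)$ and $J=A/\lambda_2\succ a_2I$.

If it is not curved, then $\phi''=-\kappa'$ there, with $0\le\kappa'\le a_2$. Use subscripts $o$ and $e$ for odd and even positions. The matrix $B=A_{ee}-\lambda_2\kappa'I$ is diagonal and positive definite, and eliminating $x_e$ gives

$$y_o-A_{oe}B^{-1}y_e=\big(A_{oo}-A_{oe}B^{-1}A_{eo}\big)x_o+\lambda_2\phi'(x_o)+\text{const}.$$

Call the matrix in parentheses $\lambda_2J$. It is tridiagonal with non-zero off-diagonal entries. Moreover, $\lambda_2(J-a_2I)$ is a Schur complement of a matrix that is at least $A-\lambda_2a_2I\succ0$. We again have the form (5) with $J\succ a_2I$, now with $n=\lceil N/2\rceil\geq3$, $u=x_o$ and $d=\phi'(x_o)$. The remaining inputs $y_e$ are algebraically independent over $\mathbb C(d,u)$, so adjoining them does not change the Galois group.

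In both situations, for $d,u$ as in $(*)$, condition (A3) gives $u^*Ju=-u^*d\le a_2\|u\|_2^2$, so $u=0$. By Prop. 3, $\operatorname{Gal}(x_1/\mathbb C(y))=S_M$ with $M\ge2^n$. This proves (b).

For (a), first let $\psi$ be a multiple of $|\cdot|$. By [3, Prop. 1], if $\lambda_2\phi(t)+\gamma t^2/2$ is convex for some $0<\gamma<1$, then $\hat x$ is obtained by TV denoising followed by the threshold function of $\lambda_2\phi$. The hypothesis holds by (3). The threshold is a fixed semialgebraic function of one variable, so it needs only roots of bounded degree.

If both penalties are piecewise quadratic, partition $\mathbb R^N$ into finitely many relatively open polyhedra on which the cost is a strictly convex quadratic. Minimize each quadratic over the affine hull of its polyhedron by solving a linear system. One of these candidates is $\hat x$, and comparing costs identifies it. □

### 2.4. Proof of Proposition 2

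(a) Increasing $k$ if necessary, we may take the run of $k+1$ non-zero segments to be maximal. There are finitely many possibilities for the positions of these segments, the signs of their values $z_j$, and the signs of the jumps between them. Fix one.

Let $n_j$ be the length of the $j$th segment and $w_j$ the mean of $y$ over it. At $\hat x$, the cost is differentiable along the indicator vector of each of these segments. Setting the derivatives to zero gives (10), with

$$h_j=\lambda_2\phi'+\varepsilon_j\lambda_1\psi'/n_j,$$

where $\varepsilon_j$ is the number of zero segments adjacent to the $j$th segment.

For the fixed signs, each $h_j$ is given by a rational function that is finite at infinity, and $w$ is a rational map. Apply Lemma 2 to these rational functions, with $\tau$ beyond their real poles and each $V_i$ a half-line. It shows that the $w_j$ are algebraically independent and that $\operatorname{Gal}(z_1/\mathbb C(w))$ involves $S_{m^k}$. These are statements about rational functions, so they also hold on the open convex cone of $z$ with the fixed signs.

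Complete the means $w$ to linear coordinates $(w,\eta)$ on $\mathbb R^N$. Every observation with the fixed pattern has coordinates $(w(z),\eta)$, where $z$ lies in that cone and $z_1$ is a sample of $\hat x$. Lemma 1 gives the result.

(b) If $\phi=0$, the same argument applies to all the segments together, with $h_j=0$ and no condition on the signs of the $z_j$.

For the converse, consider a pattern of positions and signs of $k'\le k$ jumps. For $k'=0$ the only candidate is the mean of $y$. Otherwise, $d=Dz$ and $u=\psi'(d)$ satisfy (5) with $b=Dw$ and $J$ as in Lemma 2. By Step 1 of Prop. 3, each $u_i$ is integral over $\mathbb C[b]$, of degree at most $m^{k'}$. Its minimal polynomial is therefore monic with coefficients in $\mathbb C[b]$. The roots give finitely many candidates $z=w-\lambda_1W^{-1}D^Tu$. We list them for all patterns and select the real one that satisfies the optimality condition of (1). That condition is semialgebraic, so it can be checked by arithmetic and comparisons. □

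### 2.5. The Conditions on $\psi$ and $\phi$

A curve has finitely many asymptotic directions up to scale, so (A3) can always be met by increasing $a$. It therefore excludes no penalty and only narrows the range (3). For the penalties in (2) it does not even do that, since their asymptotic directions lie on the two axes. For MCP and SCAD it is vacuous.

The other two conditions are real restrictions. The penalty $|t|^p$ with $0<p<1$ violates (A1), and $1-e^{-|t|}$ violates (A2). We make no claim about them.

## 3. EXAMPLES

**Example 1.** Take $N=4$, $\phi=0$, $\psi(t)=\ln(1+|t|)$ and $\lambda_1=1/4$. If $y_i-y_{i+1}>1$ for all $i$, the three jumps of $\hat x$ are positive. Put $\beta_i=4(1+y_i-y_{i+1})$ and $u_0=u_4=0$. The optimality conditions become

$$4/u_i+2u_i-u_{i-1}-u_{i+1}=\beta_i,\qquad i=1,2,3.$$

Writing $t=u_1$, $A=2t^2-\beta_1t+4$ and $B=4t^2+2A^2-t^2A-\beta_2tA$, we obtain $\hat x_1=y_1-t/4$, where

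$$4t^2A^2+2B^2-A^2B-\beta_3\,tAB=0.$$

This equation has degree 8, and by Prop. 3 its group over $\mathbb C(\beta)$ is $S_8$. So four samples already rule out a closed form, although the log threshold itself needs only a square root. By Prop. 2(b), estimates with at most two jumps need only quartics, and can be written in radicals for every $N$.

**Example 2.** The table gives the degree needed to solve (1) for all $y$, under (3) and for $N\ge5$.

| | $\phi$: $0$, $\ell_1$, MCP, SCAD | $\phi$: log | $\phi$: arctangent, rational |
|---|---|---|---|
| $\psi$: $\ell_1$ | bounded | bounded | bounded |
| $\psi$: MCP, SCAD | bounded | $\ge2^N$ | $\ge3^N$ |
| $\psi$: log | $\ge2^{N-1}$ | $\ge2^{N-1}$ | $\ge2^{N-1}$ |
| $\psi$: arctangent, rational | $\ge3^{N-1}$ | $\ge3^{N-1}$ | $\ge3^{N-1}$ |

The last two rows come from Case 1 in Section 2.3. The lower bounds in the second row come from Case 2 with $n=N$, since every piece of $\phi$ is curved. In particular, MCP on the differences and the log penalty on the amplitudes are each tractable alone, but not together.

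**Example 3.** The threshold functions of the penalties in (2) have degree at most 3. So, in the setting of Prop. 2, any method that combines TV denoising, these thresholds, linear solvers and elementary functions misses the exact solution at every finite stage, for almost every $y$ whose estimate has four consecutive non-zero segments. This covers the majorization-minimization iteration of [11].

Divide-and-conquer is excluded as well. For $\phi=0$, an exact solver for all signals shorter than $N$ has degree at most $m^{N-2}$. Any finite number of calls to it, combined with the operations above, therefore fails for almost every $y$ whose estimate has $N-1\ge3$ jumps.

## 4. CONCLUSION

For admissible penalties in the range (3), and for algorithms in the sense of Definition 2, the finite termination result of [3] is as general as it can be. Once $\phi$ is not piecewise quadratic, TV is the only difference term that allows an exact algorithm of bounded degree. If $\phi$ is piecewise quadratic, the only further choices are piecewise quadratic $\psi$.

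These bounds concern exact solutions and place no obstacle in the way of fast approximation. It would be of interest to find a similar classification for penalties with transcendental derivatives, when the algorithm is given their threshold functions.
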